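# Kalman smoothing and block tridiagonal systems: a short proof of the stability theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aravkin, Bell, Burke and Pillonetto showed that, in exact arithmetic, the pivots of the forward block tridiagonal algorithm inherit the eigenvalue bounds of a symmetric positive definite system. We prove this by shifting a single diagonal block, using the fact that row operations preserve rank.

First, we treat the forward algorithm, which is the Rauch-Tung-Striebel (RTS) smoother for linear Gaussian models with positive definite covariances. Second, we apply the same argument to the backward algorithm, which is Mayne's (M) smoother. For Kalman systems whose blocks are bounded in norm by $\alpha$, we also find the best uniform bound on the condition numbers of the backward pivots. This corrects the constant in the original paper, which fails for $\alpha$ near 1. Finally, the argument covers the Mayne-Fraser (MF) smoother and the hybrid scheme without change.

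## I. Introduction

Since the work of Kalman [1], recursive filters and smoothers have been the standard way to estimate the state of a noisy dynamical system. We consider the model

$$x_k=G_kx_{k-1}+w_k,\qquad z_k=H_kx_k+v_k,\qquad k=1,\dots,N. \tag{1.1}$$

Here $x_k\in\mathbb R^n$, $x_0$ is known, and $G_1=I$. The noises $w_k,v_k$ are independent, Gaussian and centered, with positive definite covariances $Q_k,R_k$. The matrices $G_k$ and $H_k$ are otherwise arbitrary.

*a) Smoothing algorithms and their stability.* Aravkin, Bell, Burke and Pillonetto [2] identified RTS [3], M [4] and MF [4], [5] with three ways of eliminating in one block tridiagonal system. Their main stability result [2, Theorem 4.2] says that if a symmetric block tridiagonal matrix has its eigenvalues in $[\alpha_L,\alpha_U]$, with $\alpha_L>0$, then so does every forward pivot. As in [2], "stability" refers to such bounds in exact arithmetic.

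The inequality is classical in the language of Schur complements; see, e.g., [6], [7]. The upper bound is immediate. The short proofs of the lower bound that we know take one of three routes:

- They factor the matrix by a congruence and transport a test vector, as in [2].
- They write the quadratic form of a Schur complement as a partial minimum [8].
- They show that its inverse is a principal block of the full inverse, and apply interlacing.

Each route first establishes a formula for the Schur complement. It must then connect that formula to the recursion, either by repeating the argument on the remaining matrix or by a quotient formula.

Our proof omits both steps. If $\lambda$ is an eigenvalue of the $k$th pivot, subtract $\lambda I$ from the $k$th diagonal block alone. Elimination now produces dependent rows, so the shifted leading submatrix is singular. But a shift smaller than $\alpha_L$ leaves that submatrix positive definite. Hence $\lambda\ge\alpha_L$. No factorization, minimization, block inverse formula or interlacing theorem enters.

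The shift itself is an old device. Lemma 3.1 below is one direction of Schur's determinant formula. The closest use we know is in the double factorization of scalar tridiagonal matrices [9], where the middle pivot is the change in one diagonal entry that makes the matrix singular. Subtracting from one corner also underlies shorted operators [10]. Our contribution is to let this device carry all the pivot bounds of [2]. An argument this elementary may well be folklore.

We also prove the identifications with the three smoothers, so that no result of [2] is assumed. For RTS, the closest treatment is that of Chiani, Petris and Win [11], who use the Woodbury formula and the push-through identity. We shorten their computation by using only the second.

*b) Outline.* Section II sets up the linear system, and Section III proves the lemma. Section IV treats RTS and the main theorem; **Lemma 3.1 and the proof of Theorem 4.2 are the whole argument for that theorem.** Section V treats M, and Section VI gives an extremal example. Sections VII and VIII treat MF and the hybrid scheme. The theorems in Sections IV and V are numbered as in [2].

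## II. Kalman smoothing and block tridiagonal systems

Let $A$ be a symmetric matrix with $n\times n$ blocks, and consider

$$Ae=r,\qquad A=\begin{pmatrix}b_1&c_2^T&&\\ c_2&b_2&\ddots&\\ &\ddots&\ddots&c_N^T\\ &&c_N&b_N\end{pmatrix}. \tag{2.1}$$

Terms that contain $c_1$, $c_{N+1}$ or $G_{N+1}$ are understood to be absent. We write $|\cdot|$ for the Euclidean and operator norms, and $X\preceq Y$ when $Y-X$ is positive semidefinite.

The smoothed states of (1.1) minimize

$$\sum_{k=1}^N\left(|Q_k^{-1/2}(x_k-G_kx_{k-1})|^2+|R_k^{-1/2}(z_k-H_kx_k)|^2\right).$$

Put $u_k=H_k^TR_k^{-1}H_k$ and $h_k=H_k^TR_k^{-1}z_k$. The normal equations are (2.1) with

$$\begin{aligned}
b_k&=Q_k^{-1}+u_k+G_{k+1}^TQ_{k+1}^{-1}G_{k+1},& c_k&=-Q_k^{-1}G_k,\\
r_1&=h_1+Q_1^{-1}x_0,& r_k&=h_k\quad(k\ge2).
\end{aligned}\tag{2.2}$$

This matrix is positive definite, because $x_0=0$ and $x_k=G_kx_{k-1}$ for all $k$ force $x=0$.

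## III. Characterizing the pivots

Starting from $(d_1^f,s_1^f)=(b_1,r_1)$ and $(d_N^b,s_N^b)=(b_N,r_N)$, define

$$d_k^f=b_k-c_k(d_{k-1}^f)^{-1}c_k^T,\qquad s_k^f=r_k-c_k(d_{k-1}^f)^{-1}s_{k-1}^f, \tag{3.1}$$

$$d_k^b=b_k-c_{k+1}^T(d_{k+1}^b)^{-1}c_{k+1},\qquad s_k^b=r_k-c_{k+1}^T(d_{k+1}^b)^{-1}s_{k+1}^b. \tag{3.2}$$

Also set $d_k^t=d_k^f+d_k^b-b_k$ and $s_k^t=s_k^f+s_k^b-r_k$. We call the blocks $d_k^f,d_k^b,d_k^t$ *pivots*.

These recursions record row operations. A forward step subtracts $c_k(d_{k-1}^f)^{-1}$ times the reduced block row $k-1$ from block row $k$. A backward step subtracts $c_{k+1}^T(d_{k+1}^b)^{-1}$ times the reduced block row $k+1$. Sweeping toward row $k$ from above, from below, or from both sides turns that row into, respectively,

$$d_k^fe_k+c_{k+1}^Te_{k+1}=s_k^f,\qquad c_ke_{k-1}+d_k^be_k=s_k^b,\qquad d_k^te_k=s_k^t. \tag{3.3}$$

Write $A[i,j]$ for the principal submatrix on blocks $i,\dots,j$, keeping the original block labels. Let $(T,d)$ be one of the pairs

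$$(A[1,k],\,d_k^f),\qquad (A[k,N],\,d_k^b),\qquad (A,\,d_k^t).$$

By (3.3), the corresponding sweep leaves only the diagonal block $d$ in row $k$ of $T$. For an $n\times n$ matrix $W$, let $T_W$ be $T$ with $b_k$ replaced by $b_k-W$.

**Lemma 3.1.** *Suppose the pivots inverted in computing $d$ are invertible. If $d-W$ is singular, then so is $T_W$.*

*Proof.* The multipliers of the sweep do not involve $b_k$, and row $k$ is never added to another row. The same operations therefore turn block row $k$ of $T_W$ into $(0,\dots,0,\,d-W,\,0,\dots,0)$. These $n$ scalar rows are dependent, and row operations preserve rank. ∎

## IV. The forward algorithm and the RTS smoother

**Algorithm 4.1 (forward block tridiagonal, FBT).**

1. Compute (3.1) for $k=1,\dots,N$.
2. For $k=N,\dots,1$, set $e_k=(d_k^f)^{-1}(s_k^f-c_{k+1}^Te_{k+1})$.

When the pivots are invertible, (3.3) shows that this solves (2.1). The same remark applies to the algorithms in later sections.

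The Kalman filter, with its measurement update in information form, starts from $x_{1|0}=x_0$ and $P_{1|0}=Q_1$, and computes

$$\begin{aligned}
P_{k|k}^{-1}&=P_{k|k-1}^{-1}+u_k,& P_{k|k}^{-1}x_{k|k}&=P_{k|k-1}^{-1}x_{k|k-1}+h_k,\\
P_{k+1|k}&=G_{k+1}P_{k|k}G_{k+1}^T+Q_{k+1},& x_{k+1|k}&=G_{k+1}x_{k|k}.
\end{aligned}$$

RTS then runs backward from $x_{N|N}$:

$$x_{k|N}=x_{k|k}+C_k(x_{k+1|N}-x_{k+1|k}),\qquad C_k=P_{k|k}G_{k+1}^TP_{k+1|k}^{-1}.$$

**Theorem 4.1.** *For the data (2.2), FBT is RTS. More precisely,*

$$d_k^f=P_{k|k}^{-1}+G_{k+1}^TQ_{k+1}^{-1}G_{k+1},\qquad s_k^f=P_{k|k}^{-1}x_{k|k}, \tag{4.1}$$

*and step 2 of FBT is the RTS recursion, so that $e_k=x_{k|N}$.*

*Proof.* Equation (4.1) holds for $k=1$. Assume it for some $k<N$. Write $d,s,P,x,C$ for $d_k^f,s_k^f,P_{k|k},x_{k|k},C_k$, and $c,G,Q,\Pi$ for $c_{k+1},G_{k+1},Q_{k+1},P_{k+1|k}$. Multiplying out gives the push-through identity

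$$dPG^T=G^TQ^{-1}(Q+GPG^T)=-c^T\Pi,\qquad\text{that is,}\qquad C=-d^{-1}c^T.$$

Consequently

$$cd^{-1}c^T=-cC=Q^{-1}(\Pi-Q)\Pi^{-1}=Q^{-1}-\Pi^{-1},\qquad -cd^{-1}s=C^TP^{-1}x=\Pi^{-1}Gx.$$

Substituting these in (3.1) gives (4.1) for $k+1$.

At $k=N$, (4.1) gives $e_N=x_{N|N}$. For $k<N$ it gives $s=(d+c^TG)x$, so

$$e_k=d^{-1}(s-c^Te_{k+1})=x+C(e_{k+1}-Gx).\qquad ∎$$

We now come to the main theorem. It applies to every system (2.1), whether or not it arises from smoothing.

**Theorem 4.2.** *Suppose that*

$$0<\alpha_L\le\lambda_{\min}(A)\le\lambda_{\max}(A)\le\alpha_U. \tag{4.2}$$

*Then every $d_k^f$ is well defined and symmetric, and its eigenvalues lie in $[\alpha_L,\alpha_U]$.*

*Proof.* By induction, assume that the earlier pivots are positive definite. Let $T=A[1,k]$ and $d=d_k^f$. As principal submatrices of $A$, the matrices $T$ and $b_k$ satisfy $T\succeq\alpha_LI$ and $b_k\preceq\alpha_UI$.

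The pivot $d$ is $b_k$ minus a positive semidefinite matrix, so it is symmetric and $d\preceq\alpha_UI$. If $\lambda<\alpha_L$ and $x\ne0$, then

$$x^TT_{\lambda I}\,x\ \ge\ \alpha_L|x|^2-\lambda|x_k|^2\ >\ 0.$$

Thus $T_{\lambda I}$ is nonsingular, and by Lemma 3.1, $\lambda$ is not an eigenvalue of $d$. ∎

## V. The backward algorithm and the M smoother

**Algorithm 5.1 (backward block tridiagonal, BBT).**

1. Compute (3.2) for $k=N,\dots,1$.
2. For $k=1,\dots,N$, set $e_k=(d_k^b)^{-1}(s_k^b-c_ke_{k-1})$.

We take Mayne's backward recursion from [2, Section V], with its time indices aligned. Factor $Q_k=\Gamma_k\Gamma_k^T$ with $\Gamma_k$ square. Starting from $P_N=u_N$ and $\phi_N=-h_N$, compute

$$\begin{aligned}
K_k&=\Gamma_k(I+\Gamma_k^TP_k\Gamma_k)^{-1}\Gamma_k^T,\\
P_{k-1}&=u_{k-1}+G_k^T(I-P_kK_k)P_kG_k,\\
\phi_{k-1}&=-h_{k-1}+G_k^T(I-P_kK_k)\phi_k.
\end{aligned}$$

The forward pass, which [2] does not display in full, adds the optimal noise at each step:

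$$\hat x_0=x_0,\qquad \hat x_k=G_k\hat x_{k-1}-K_k(P_kG_k\hat x_{k-1}+\phi_k).$$

**Theorem 5.1.** *For the data (2.2), BBT is M. More precisely,*

$$d_k^b=P_k+Q_k^{-1},\qquad s_k^b-r_k=-\phi_k-h_k, \tag{5.1}$$

*and step 2 of BBT is the forward pass, so that $e_k=\hat x_k$.*

In particular $s_k^b=-\phi_k$ for $k\ge2$, while $s_1^b=Q_1^{-1}x_0-\phi_1$.

*Proof.* The pivots are invertible by Theorem 5.2 below, whose proof is independent of this one. Equation (5.1) holds for $k=N$. Assume it for some $k\ge2$, and drop the index $k$ and the superscript $b$.

Since $I+\Gamma^TP\Gamma=\Gamma^Td\,\Gamma$, we have $K=d^{-1}$. Substituting $P=d-Q^{-1}$ gives $G^T(I-PK)=-c^Td^{-1}$ and $PG=dG+c$. Hence

$$P_{k-1}=u_{k-1}+G^TQ^{-1}G-c^Td^{-1}c,\qquad -\phi_{k-1}-h_{k-1}=-c^Td^{-1}s.$$

By (3.2), this is (5.1) for $k-1$. The same substitution turns the forward pass into $\hat x_k=(d_k^b)^{-1}(Q_k^{-1}G_k\hat x_{k-1}-\phi_k)$, which is step 2 of BBT. ∎

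**Theorem 5.2.** *Under (4.2), every $d_k^b$ is well defined and symmetric, and its eigenvalues lie in $[\alpha_L,\alpha_U]$.*

*Proof.* Use the proof of Theorem 4.2 with $(T,d)=(A[k,N],d_k^b)$ and $k$ decreasing. ∎

For Kalman systems, a different choice of $W$ gives a bound that does not involve the conditioning of $A$.

**Theorem 5.3.** *Let $b_k,c_k$ be as in (2.2), with any positive definite $Q_k$, positive semidefinite $u_k$, and square $G_k$.*

*(i) For every $k$, we have $Q_k^{-1}\preceq d_k^b\preceq b_k$.*

*(ii) Suppose $\alpha$ bounds all of $|Q_k|,|Q_k^{-1}|,|u_k|,|G_k|$, and let $y=\frac12\left(\alpha^2+\sqrt{\alpha^4+4}\right)$. Then the condition number of $d_k^b$ satisfies*

$$\kappa(d_k^b)\le\alpha^2(1+y)\le2\alpha^2+\alpha^4.$$

*Proof.* (i) The matrix $A$ is positive definite, so the pivots are positive definite by Theorem 5.2. Then (3.2) gives $d_k^b\preceq b_k$. Take $T=A[k,N]$ and $W=Q_k^{-1}-\varepsilon I$ with $\varepsilon>0$. We have

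$$x^TT_Wx=\varepsilon|x_k|^2+\sum_{j\ge k}x_j^Tu_jx_j+\sum_{j>k}|Q_j^{-1/2}(x_j-G_jx_{j-1})|^2.$$

This vanishes only if $x_k,x_{k+1},\dots,x_N$ vanish in turn. By Lemma 3.1, $-\varepsilon$ is not an eigenvalue of $d_k^b-Q_k^{-1}$, which proves (i).

(ii) Part (i) gives $\alpha^{-1}I\preceq d_k^b\preceq(2\alpha+\alpha^3)I$, and hence already the bound $2\alpha^2+\alpha^4$.

For the sharper bound, put $P_k=d_k^b-Q_k^{-1}$ and $F(t)=1+\alpha^2t/(1+t)$. The number $y$ is the unique positive fixed point of $F$, so $1<y<1+\alpha^2$. We show that $P_k\preceq\alpha yI$. This holds for $P_N=u_N$, and (3.2) reads

$$P_{k-1}=u_{k-1}+G_k^T\left[Q_k^{-1}-Q_k^{-1}(Q_k^{-1}+P_k)^{-1}Q_k^{-1}\right]G_k. \tag{5.2}$$

Inversion reverses the order of positive definite matrices, so replacing $P_k$ by $\alpha yI$ can only increase the bracket. Its eigenvalues then become $\mu\alpha y/(\mu+\alpha y)$, where $\mu\in(0,\alpha]$ is an eigenvalue of $Q_k^{-1}$. These are at most $\alpha y/(1+y)$. Hence $P_{k-1}\preceq\alpha F(y)I=\alpha yI$, and so $d_k^b\preceq\alpha(1+y)I$ for all $k$. ∎

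The constant stated in [2, Theorem 5.3] is $\alpha^2+\alpha^6$. Since $y$ is the positive root of $t^2-\alpha^2t-1$, part (ii) gives that constant whenever $\alpha^8\ge\alpha^6+1$, that is, for $\alpha$ above about $1.175$. The next section shows that it fails for every smaller admissible $\alpha$. The estimate of $|d_k^b|$ in [2] omits the term $Q_k^{-1}$.

## VI. Numerical example

Any admissible $\alpha$ is at least 1, because $|Q_k||Q_k^{-1}|\ge1$. Given $\alpha\ge1$, take $n=2$ and

$$Q_k=\operatorname{diag}(\alpha^{-1},\alpha),\qquad u_k=\operatorname{diag}(\alpha,0),\qquad G_k=\operatorname{diag}(\alpha,0)\quad(\text{for }k\ge2).$$

By (5.2),

$$d_k^b=\operatorname{diag}\big(\alpha(1+y_k),\,\alpha^{-1}\big),\qquad y_N=1,\quad y_{k-1}=F(y_k).$$

For $\alpha=1$ and $N=2$, this gives $\kappa(d_1^b)=5/2$, whereas $\alpha^2+\alpha^6=2$.

In general, $F$ is increasing and $1<F(1)<y$, so its iterates from 1 increase to $y$. Thus $\kappa(d_1^b)\to\alpha^2(1+y)$ as $N\to\infty$. The bound in Theorem 5.3 is therefore the best one valid for all $n$ and $N$. The bound $\alpha^2+\alpha^6$ holds in that generality exactly when $\alpha^8\ge\alpha^6+1$.

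## VII. The two filter algorithm and the MF smoother

**Algorithm 7.1.**

1. Compute (3.1) and (3.2) independently.
2. For each $k$, set $e_k=(d_k^t)^{-1}s_k^t$.

The MF estimate is $(P_k+P_{k|k-1}^{-1})^{-1}(P_{k|k-1}^{-1}x_{k|k-1}-\phi_k)$.

**Theorem 7.1.** *For the data (2.2), Algorithm 7.1 is MF.*

*Proof.* By (4.1) and the measurement update,

$$d_k^f-b_k=P_{k|k-1}^{-1}-Q_k^{-1},\qquad s_k^f=P_{k|k-1}^{-1}x_{k|k-1}+h_k.$$

Adding (5.1) gives $d_k^t=P_k+P_{k|k-1}^{-1}$ and $s_k^t=P_{k|k-1}^{-1}x_{k|k-1}-\phi_k$. ∎

**Theorem 7.2.** *Under (4.2), every $d_k^t$ is symmetric with eigenvalues in $[\alpha_L,\alpha_U]$, and Algorithm 7.1 solves (2.1).*

*Proof.* By Theorems 4.2 and 5.2, the forward and backward pivots are positive definite. Hence $d_k^t$ is $b_k$ minus a positive semidefinite matrix, and the proof of Theorem 4.2 applies with $(T,d)=(A,d_k^t)$. The last equation in (3.3) then gives the solution. ∎

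## VIII. The hybrid algorithm

The hybrid scheme of [2] stops both sweeps near the middle. It is a block form of the twisted factorization in [9]. Fix any $m$ with $1\le m<N$.

**Algorithm 8.1.**

1. Compute (3.1) for $k\le m$ and (3.2) for $k>m$.
2. Set $\hat d=d_m^f-c_{m+1}^T(d_{m+1}^b)^{-1}c_{m+1}$ and $\hat s=s_m^f-c_{m+1}^T(d_{m+1}^b)^{-1}s_{m+1}^b$. Put $e_m=\hat d^{-1}\hat s$.
3. Substitute outward, as in FBT for $k<m$ and as in BBT for $k>m$.

**Theorem 8.1.** *Under (4.2), Algorithm 8.1 solves (2.1), and every block that it inverts has its eigenvalues in $[\alpha_L,\alpha_U]$.*

*Proof.* By (3.2), $\hat d=d_m^t$ and $\hat s=s_m^t$. The bounds are those of Theorems 4.2, 5.2 and 7.2, and the equations solved are those in (3.3). ∎

## IX. Conclusions

A shift of one diagonal block passes through elimination unchanged. For a symmetric positive definite block tridiagonal matrix, this observation gives the lower eigenvalue bound for the pivots of all four algorithms in [2]. The upper bound holds because elimination only subtracts positive semidefinite terms.

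For Kalman systems with positive definite covariances, shifting by $Q_k^{-1}$ also explains the stronger guarantee for M: the trailing submatrix remains positive semidefinite after that term is removed.
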